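# Augmenting Periodic Digraph Edge-Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A digraph is $q$-layered if its vertices are partitioned into $q\ge 2$ nonempty layers, arranged cyclically, and every edge leads from one layer to the next. Bipartite digraphs are the case $q=2$. Given such a digraph and its layers, we determine the fewest new edges that make it $k$-edge-connected and respect the layers. For every $k$ and $q$ this number is the optimum of the cut linear program, rounded up. We give an explicit min-max formula for it, whose denominators are at most five, and an algorithm that runs in polynomial time with both $k$ and $q$ in the input. Respecting the layers at most doubles the number of new edges. The problem becomes NP-hard, even for $k=1$, if the starting digraph may violate the layers or if the layers of a disconnected digraph must be chosen.

## 1 Introduction

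In the *periodic augmentation problem* the input is a digraph $D$, an integer $k\ge1$, and a partition of the vertex set $V$ into nonempty *layers* $V_0,\dots,V_{q-1}$. Here $q\ge2$ and indices are taken modulo $q$. The pairs $uv$ with $u\in V_i$ and $v\in V_{i+1}$ form *gap* $i$, and a pair is *admissible* if it belongs to some gap. All edges of $D$ are admissible. We seek the fewest admissible edges, with parallel edges allowed, whose addition makes $D$ $k$-edge-connected.

For example, let $k=1$ and let $D$ be a path $v_0,\dots,v_q$ with $v_i\in V_i$. The edge $v_qv_0$ makes $D$ strongly connected, but it is not admissible. Two admissible edges are needed, and $v_qv_1$, $v_{q-1}v_0$ will do.

The name comes from the *period* of a strongly connected digraph, the greatest common divisor of its cycle lengths. Such a digraph can be arranged in $q$ layers exactly when $q$ divides its period, and the layers are then unique up to rotation. Our problem thus includes raising the connectivity of a digraph without changing its period. The layers may represent the time slots of a repeating schedule. For $q=2$ they may be the rows and columns of a square grid framework braced by cables [1].

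Only the case $q=2$ seems to have been studied, in three papers of Gabow and Jordán. [7] treats $k=1$. [8] treats digraphs that are already $(k-1)$-edge-connected. It shows that the optimum equals a lower bound $\Phi$, except on six families of "blockers", where it equals $\Phi+1$. For general $k$, [9] comes within $k$ edges of the optimum. The problem without layers was solved by Eswaran and Tarjan [5] for $k=1$ and by Frank [6] in general. The undirected bipartite problem is solved in [3].

We solve the problem exactly for all $k$ and $q$. The main result is
$$OPT=\lceil OPT^*\rceil,\qquad OPT^*=\Psi .$$
Here $OPT^*$ is the optimum when fractional edges are allowed, and $\Psi$ is an explicit bound built from subpartitions. In particular, a bipartite digraph is a blocker precisely when its fractional optimum exceeds $\Phi$. For large $q$ there is no characterization of the form "$\Phi$ or $\Phi+1$", since $OPT-\Phi$ can grow linearly with $q$.

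We also give a polynomial-time algorithm. It uses linear programming, so the algorithm of [8] is much faster where both apply. Furthermore [8] allows a nonbipartite starting graph, and indeed any crossing family. We require $D$ to respect the layers. For unbounded $q$ the problem is NP-hard without this requirement.

The proof follows Frank's plan [6] of adding auxiliary vertices and then removing them by Mader's splitting operation [12]. The new ingredient comes from the layers: once all degrees are at least $k$, every deficient set meets every layer. This lets us ignore the layers of all edge ends that are not forced by degrees. What remains has the structure of a submodular flow problem [4].

Section 2 introduces the auxiliary digraphs, called plans. Section 3 converts an integral plan into new edges, and Section 4 rounds a fractional plan. Section 5 proves the min-max theorem. Section 6 contains comparisons and the hardness results, and Section 7 the algorithm. First we fix some terminology.

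Digraphs have nonnegative weights, and an *edge* is a pair of positive weight. Integral weights, such as those of $D$, are multiplicities. The weight entering (leaving) a set $X$ is $\rho(X)$ ($\delta(X)$), and the complement of $X$ is $\bar X$. A vertex $v$ is *balanced* if $\rho(v)=\delta(v)$. For a function $y$, $y(X)$ is the sum of $y$ over the elements of $X$ in its domain. Sets $X,Y$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $\overline{X\cup Y}$ are all nonempty. A *crossing family* contains the union and intersection of any two members that cross.

A *fractional augmentation* is a nonnegative weighting $f$ of the admissible pairs such that $\rho_D(X)+\rho_f(X)\ge k$ whenever $\emptyset\ne X\subsetneq V$. Its *size* is its total weight. It is an *augmentation* if it is integral. The least sizes are $OPT^*$ and $OPT$ respectively.

## 2 Basic notions

### 2.1 Demands and plans

*Demands* are nonnegative integral functions $a,b$ on $V$ satisfying
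$$\delta_D(v)+a(v)\ge k,\qquad \rho_D(v)+b(v)\ge k\qquad(v\in V).$$
We fix demands, and from now on require every fractional or integral augmentation $f$ to have $\delta_f(v)\ge a(v)$ and $\rho_f(v)\ge b(v)$. For the least demands this is no restriction. Sections 2–5 hold for arbitrary demands.

Gap $i$ needs at least $g_i=\max\{a(V_i),b(V_{i+1})\}$ new edges. Let $\Gamma=\sum_i g_i$.

Introduce a new vertex $s_i$, called a *hub*, for each gap, and let $S$ be the set of hubs. Introduce two more vertices $\sigma,\tau$, and let $U=V\cup S\cup\{\sigma,\tau\}$. The digraph $G$ on $U$ consists of $D$ and the following edges, for each $i$:

- $us_i$ of weight $a(u)$, for $u\in V_i$;
- $s_iv$ of weight $b(v)$, for $v\in V_{i+1}$;
- $\sigma s_i$ of weight $g_i-a(V_i)$, and $s_i\tau$ of weight $g_i-b(V_{i+1})$.

Every hub is balanced in $G$.

Take nonnegative functions $e,w$ on $S$ and $y,z$ on $V$. For each hub $s$, add to $G$ the path $\sigma s\tau$ with weight $e(s)$ and the path $\tau s\sigma$ with weight $w(s)$. For each $v\in V$, add $v\sigma$ with weight $y(v)$ and $\tau v$ with weight $z(v)$. The result is a *plan* if $\sigma$ and $\tau$ are balanced.

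The *load* of gap $i$ is $x_i=g_i+e(s_i)$, and the *size* of the plan is $\gamma=\sum_i x_i$. The balance conditions read
$$y(V)+w(S)=\gamma-a(V),\qquad z(V)+w(S)=\gamma-b(V).$$
A plan is *plain* if $w=0$. In a plain plan, $y$ and $z$ represent the tails and heads that the demands do not force. The plan does not record their gaps, so they may lie in the wrong layers.

A set $X\subseteq U$ is *proper* if both $X$ and $\bar X$ meet $V$. A digraph on $U$ is *feasible* if all vertices outside $V$ are balanced and every proper set has in-degree at least $k$. A proper set of in-degree exactly $k$ is *tight*.

These notions are symmetric under reversing all edges and the order of the layers, while exchanging $a$ with $b$, $y$ with $z$, and $\sigma$ with $\tau$. We use the symmetric versions of lemmas freely.

**Lemma 2.1** *A fractional augmentation $f$ with weight $x_i$ in gap $i$ gives a feasible plain plan with loads $x_i$.*

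**Proof:** Set $e(s_i)=x_i-g_i$, $y(v)=\delta_f(v)-a(v)$ and $z(v)=\rho_f(v)-b(v)$. This defines a plain plan. In it the vertices $u\in V_i$ can simultaneously send $\delta_f(u)$ units each to $s_i$, namely $a(u)$ directly and $y(u)$ through $\sigma$. Similarly $s_i$ can send $\rho_f(v)$ units to each $v\in V_{i+1}$. Thus all of $f$ can be routed on the edges outside $D$. Every proper $X$ therefore has in-degree at least $\rho_D(X\cap V)+\rho_f(X\cap V)\ge k$. □

### 2.2 Uncrossing and splitting

The facts in this section are known. We include proofs because we have several vertices outside $V$.

**Lemma 2.2** *Take a digraph on $U$ whose vertices outside $V$ are balanced, and proper sets $X,Y$. Let $d$ be the weight between $X-Y$ and $Y-X$, and $\bar d$ the weight between $X\cap Y$ and $\overline{X\cup Y}$, counting both directions. At least one of the following cases applies, and the two sets on the right of its equation are proper.*

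*(i) If $X\cap Y\cap V\ne\emptyset$ and $V\not\subseteq X\cup Y$, then $\rho(X)+\rho(Y)=\rho(X\cap Y)+\rho(X\cup Y)+d$.*

*(ii) If $X\cap Y\cap V=\emptyset$, then $\rho(X)+\rho(Y)=\rho(X-Y)+\rho(Y-X)+\bar d$.*

*(iii) If $V\subseteq X\cup Y$, then $\rho(X)+\rho(Y)=\delta(X-Y)+\delta(Y-X)+\bar d$.*

**Proof:** Properness is immediate. Counting the contribution of each edge shows that the equation in (i) always holds. In (ii) the left side minus the right side is $\rho(C)-\delta(C)$ for $C=X\cap Y$. In (iii) it is $\delta(C)-\rho(C)$ for $C=\overline{X\cup Y}$. In both cases $C$ consists of balanced vertices. □

**Corollary 2.3** *Let $X,Y$ be tight sets of a feasible digraph, with $\bar d>0$. Then $X\cap Y$ and $X\cup Y$ are tight. Hence if an edge enters a tight set, it enters a unique smallest and a unique largest one.* □

To *split* edges $us,st$ means to lower their weights by one and raise the weight of $ut$ by one. The next lemma is Mader's theorem [12], in a form contained in [2].

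**Lemma 2.4** *Let $st$ be an edge of an integral feasible digraph, with $s\notin V$. Some edge $us$ can be split with $st$ so that the digraph stays feasible.*

**Proof:** Call a proper set $M$ *critical* if $t\in M$, $s\notin M$, and $\rho(M)=k$ or $\delta(M)=k$. Splitting $us,st$ fails only if $u$ lies in a critical set.

We claim the union of critical sets $M,M'$ is critical. If both have in-degree $k$, use Corollary 2.3. If both have out-degree $k$, apply it to their complements. Otherwise say $\rho(M)=\delta(M')=k$, and apply Lemma 2.2 to $X=M$ and $Y=\overline{M'}$. The edge $st$ gives $d>0$, which excludes case (i). In the other cases $Y-X=\overline{M\cup M'}$ is proper and has in-degree or out-degree $k$. The claim follows.

So if every split fails, one critical set $M$ contains all in-neighbors of $s$. Since $s$ is balanced and $t\in M$, adding $s$ to $M$ lowers both its in-degree and its out-degree. This contradicts feasibility. □

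## 3 Integral plans

This section shows that a plan loses nothing by ignoring the layers of $y$ and $z$. The first lemma is where we need the edges of $D$ to be admissible.

**Lemma 3.1** *In a plan, let $X$ meet $V$, be disjoint from some layer, and not contain $\sigma$. Then the edges that enter $X$ from vertices other than $\tau$ have total weight at least $k$.*

**Proof:** There are an index $i$ with $X\cap V_i=\emptyset$ and a vertex $v\in X\cap V_{i+1}$. Every edge of $D$ with head $v$ enters $X$. If $s_i\notin X$ then $s_iv$ contributes a further $b(v)$. If $s_i\in X$ then the edges from $V_i\cup\{\sigma\}$ to $s_i$ contribute $x_i\ge b(v)$. Finally $\rho_D(v)+b(v)\ge k$. □

**Lemma 3.2** *Suppose there is an integral feasible plan. For any layer $V_j$ there is an integral feasible plain plan, with the same loads, in which $y$ and $z$ vanish outside $V_j$.*

**Proof:** Each replacement below concerns one unit of weight and preserves the loads and the balance conditions.

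First we make the plan plain. Suppose $w(s)>0$. Choose $v\in V$ in every tight set entered by $\tau s$, and $u\in V$ outside every tight set entered by $s\sigma$. Corollary 2.3 makes this possible. Replace $\tau s,s\sigma$ by $\tau v,u\sigma$. No set is entered by both old edges, and a tight set entered by one of them is entered by its replacement. So the plan stays feasible. Repeat until $w=0$.

Among the integral feasible plain plans with the given loads, take one maximizing $y(V_j)+z(V_j)$.

**Claim:** If $v\notin V_j$ and $z(v)>0$, then $\tau v$ enters a tight set. The smallest such set $I$ is disjoint from $V_j$, contains $\sigma$, and contains a vertex $u$ with $y(u)>0$.

To prove the claim, note that $I$ exists and misses $V_j$, since otherwise we could move the head of $\tau v$ into $V_j$. The edge $\tau v$ enters $I-\sigma$, so Lemma 3.1 gives $\rho(I-\sigma)>k=\rho(I)$. Thus $\sigma\in I$. Moreover
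$$0>\rho(I)-\rho(I-\sigma)\ge y(V-I)-\delta(\sigma)=-y(I).$$
This proves the claim.

Suppose $y$ or $z$ does not vanish outside $V_j$. By symmetry assume $z$ does not, and take $v,I,u$ as in the claim. Every tight set entered by $\tau v$ contains $\sigma$ and $u$. Since $u\notin V_j$, the symmetric version of the claim shows that no tight set entered by $u\sigma$ contains $\tau$.

Choose any $r\in V_j$ and replace $\tau v,u\sigma$ by $\tau r,r\sigma$. Consider a proper set $X$.

Suppose $\sigma\in X$ and $\tau\notin X$. Then exactly one new edge enters $X$. Both old edges enter $X$ only if $v\in X$ and $u\notin X$, and in that case $X$ was not tight.

Any other $X$ is entered by at most one old edge, and if it is entered by one then it was not tight.

So the new plan is feasible, contradicting maximality. □

**Lemma 3.3** *If an integral feasible plan has loads $x_i$, then some augmentation has exactly $x_i$ edges in gap $i$, for every $i$.*

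**Proof:** Process the gaps in turn. For gap $i$, apply Lemma 3.2 to $V_i$. All edges entering $\sigma$ now come from $V_i$. Use Lemma 2.4 at $\sigma$ until $\sigma s_i$ has weight zero. Each split adds one unit to an edge $us_i$ with $u\in V_i$, and we raise $a(u)$ by one accordingly. The result is an integral feasible plan for the new demands. It has the same loads, and $a(V_i)=x_i$.

Next apply Lemma 3.2 to $V_{i+1}$ and remove $s_i\tau$ symmetrically. This achieves $b(V_{i+1})=x_i$.

When all gaps are processed, $\sigma$ and $\tau$ are isolated. Use Lemma 2.4 to isolate each hub as well. Hub $s_i$ yields $x_i$ edges from $V_i$ to $V_{i+1}$. These edges meet the demands, and by feasibility they make $D$ $k$-edge-connected. □

## 4 Fractional plans

For a proper set $X$ let $p(X)=k-\rho_G(X)$. Say $X$ has *type* 1, 2, 3 or 4 according as $X\cap\{\sigma,\tau\}$ is $\emptyset$, $\{\sigma,\tau\}$, $\{\sigma\}$ or $\{\tau\}$.

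Fix $\gamma\ge\Gamma$, and write $\varepsilon=\gamma-\Gamma$ and $h=e+w$. A plan of size $\gamma$ is feasible exactly when
$$
\begin{aligned}
h(X)+z(X)&\ge p(X) &&\text{for $X$ of type 1,} &&(1)\\
h(\bar X)+y(\bar X)&\ge p(X) &&\text{for $X$ of type 2,} &&(2)\\
z(X)-y(X)&\ge p(X)-\gamma+a(V) &&\text{for $X$ of type 3,} &&(3)\\
\varepsilon&\ge p(X) &&\text{for $X$ of type 4.} &&(4)
\end{aligned}
$$
For (3), note that the added weight entering $X$ is $z(X)+y(\bar X)+w(S)$, and use the balance of $\sigma$. The balance conditions themselves become
$$h(S)+y(V)=\varepsilon+\gamma-a(V),\qquad h(S)+z(V)=\varepsilon+\gamma-b(V).\tag{5}$$

Let $P$ be the polytope of nonnegative vectors $(h,y,z)$ satisfying (1), (2), (3) and (5). Suppose (4) holds. Then any point of $P$ with $h(S)\ge\varepsilon$ gives a feasible plan of size $\gamma$: choose $0\le e\le h$ with $e(S)=\varepsilon$ and put $w=h-e$. This is the purpose of $w$. It lets us maximize $h(S)$ instead of imposing the extra equation $h(S)=\varepsilon$.

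The next proof uses the uncrossing method of Edmonds and Giles [4].

**Lemma 4.1** *Let $\gamma\ge\Gamma$ be an integer satisfying (4). Let $Q$ be obtained from $P$ by imposing integral bounds on individual variables. Then every vertex of $Q$ with $h(S)\ge\varepsilon$ is integral.*

**Proof:** Take such a vertex and a corresponding feasible plan. Suppose the set $J$ of nonintegral variables is nonempty. Let $J_1$ consist of the $h$- and $z$-variables of $J$, $J_2$ of its $h$- and $y$-variables, and $J_3$ of its $y$- and $z$-variables.

For $t=1,2,3$, the *trace* of a tight set of type $t$ is the set of variables of $J_t$ that occur in its inequality $(t)$. Let $\mathcal T_t$ consist of these traces and $J_t$ itself.

Each $\mathcal T_t$ is a crossing family on $J_t$. Indeed, suppose the traces of $X$ and $Y$ cross. If $t\le2$, a common variable is positive and so provides an edge entering both $X$ and $Y$. Corollary 2.3 then applies. If $t=3$, both $X\cap Y$ and $\overline{X\cup Y}$ meet $V$, so Lemma 2.2(i) applies. Either way $X\cap Y$ and $X\cup Y$ are tight sets of type $t$.

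Take a maximal cross-free subfamily $\mathcal C$ of $\mathcal T_t$. Its incidence vectors generate those of $\mathcal T_t$ over the integers. To see this, note that a member $A\notin\mathcal C$ crosses some $C\in\mathcal C$. Both $A\cap C$ and $A\cup C$ cross fewer members of $\mathcal C$ than $A$ does, and $\chi_A=\chi_{A\cap C}+\chi_{A\cup C}-\chi_C$. Now use induction.

Complementing suitable members of $\mathcal C$ gives a laminar family containing $J_t$. Remove from each member the members it properly contains, and call the resulting nonempty sets *atoms*. The atoms partition $J_t$. Their incidence vectors generate the same group as those of $\mathcal T_t$.

Give the variables signs according to $h+z$ in $J_1$, $-h-y$ in $J_2$, and $y-z$ in $J_3$. The tight inequalities and (5) show that every member of $\mathcal T_t$ has an integral signed sum. Hence so does every atom. In particular each atom has at least two variables.

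Each variable of $J$ lies in exactly two atoms, with opposite signs. So the variables are the edges of a digraph on the atoms, and every atom is incident with at least two edges. This digraph contains a cycle, ignoring directions. Sending a small amount around the cycle, in either direction, leaves every signed atom sum unchanged. It therefore preserves (5) and all tight inequalities. The bounds are integral, so none is attained on $J$. This contradicts the choice of a vertex. □

**Lemma 4.2** *Let $\gamma$, $\ell_i$ and $m_i$ be integers. Suppose a feasible plain plan of size $\gamma$ has loads $\ell_i\le x_i\le m_i$. Then some augmentation of size $\gamma$ has between $\ell_i$ and $m_i$ edges in gap $i$, for every $i$.*

**Proof:** Define $Q$ by the bounds
$$\max\{0,\ell_i-g_i\}\le h(s_i)\le m_i-g_i.$$
The given plan shows that (4) holds and that $Q$ has a point with $h(S)=\varepsilon$. So a vertex of $Q$ maximizing $h(S)$ is integral, by Lemma 4.1. The lower bounds sum to at most $\varepsilon$. Hence some integral $e\le h$ satisfies them and has $e(S)=\varepsilon$. Apply Lemma 3.3 to the resulting plan. □

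Lemmas 2.1 and 4.2 already give $OPT=\lceil OPT^*\rceil$. Indeed, an optimum fractional augmentation can be enlarged to size $\lceil OPT^*\rceil$ by adding weight to any admissible pair.

## 5 Augmentation theorem

We now identify the obstructions. A proper set $Y\subseteq V\cup S$ can serve as an *in-set*, with *deficiency* $p(Y)=k-\rho_G(Y)$. It can also serve as an *out-set*, with deficiency $p(\bar Y)=k-\delta_G(Y)$. A set $Z$ of type 3 has deficiency $p(Z)$.

A *barrier* is a family of one of three kinds. Below, $\Delta$ is the total deficiency of its sets, and the families of in-sets and out-sets may be empty.

- An *in-barrier* consists of pairwise disjoint in-sets. It has *value* $b(V)+\Delta$ and *order* 1.
- An *out-barrier* consists of pairwise disjoint out-sets. It has value $a(V)+\Delta$ and order 1.
- A *mixed barrier* consists of a set $Z$ of type 3, pairwise disjoint in-sets contained in $\bar Z$, and pairwise disjoint out-sets contained in $Z$. It has value $a(V)+b(V)+\Delta$ and order 2.

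A barrier *uses* the hubs that lie in its in-sets and out-sets. Define $\Psi$ as the largest of the following quantities:

(a) $\Gamma+p(X)$, for a set $X$ of type 4;

(b) $\operatorname{val}(\mathcal B)/\operatorname{ord}(\mathcal B)$, for a barrier $\mathcal B$ that uses no hub;

(c) $\dfrac{\Gamma+\sum\operatorname{val}(\mathcal B)}{1+\sum\operatorname{ord}(\mathcal B)}$, where the sums range over at most two barriers, no hub being used by both.

All denominators are at most 5. Taking no barriers in (c) shows $\Psi\ge\Gamma$.

**Lemma 5.1** *A feasible plain plan of size $\gamma$ exists if and only if $\gamma\ge\Psi$.*

**Proof:** Take a feasible plain plan. An in-set $Y$ has deficiency at most $z(Y)+e(Y)$, an out-set $Y$ at most $y(Y)+e(Y)$, and a set $Z$ of type 3 at most $z(Z)+y(\bar Z)$. Thus a barrier $\mathcal B$ using the set of hubs $S'$ has
$$\operatorname{val}(\mathcal B)\le\gamma\operatorname{ord}(\mathcal B)+e(S').$$
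Since $e(S)=\gamma-\Gamma$, the quantities (b) and (c) are at most $\gamma$. So is (a), by (4).

Conversely let $\gamma\ge\Psi$. Let $\Omega$ be the set of plain plans of size $\gamma$. It is a nonempty product of three simplices, one for each of $e,y,z$. Suppose no plan in $\Omega$ is feasible. By Farkas' lemma some multiset $\mathcal F$ of proper sets has
$$\sum_{X\in\mathcal F}(\rho_H(X)-k)<0\qquad\text{for every }H\in\Omega.\tag{6}$$
Choose $\mathcal F$ to minimize $\sum|X||\bar X|$. We will divide $\mathcal F$ into barriers and obtain a contradiction.

No member of $\mathcal F$ has type 4, since by (a) it could be deleted. No two members cross. Otherwise Lemma 2.2 replaces them by two proper sets and preserves (6); in case (iii) the new sets are the complements of $X-Y$ and $Y-X$. The same equation, applied to the complete digraph on $U$, shows that $\sum|X||\bar X|$ decreases.

Hence the members of type 3 form a chain $Z_1\subseteq\dots\subseteq Z_L$, possibly with $L=0$. Regard the members of type 1 as in-sets, and the complements of the members of type 2 as out-sets. These sets avoid $\sigma$ and $\tau$. So any two of them are nested or disjoint, and each is contained in or disjoint from each $Z_j$.

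Define three numbers:

- $\alpha$ is the maximum, over $v\in V$, of the number of in-sets and sets $Z_j$ containing $v$;
- $\beta$ is the maximum, over $v\in V$, of the number of out-sets and sets $\bar Z_j$ containing $v$;
- $c$ is the maximum, over hubs $s$, of the number of in-sets and out-sets containing $s$.

Concentrate $z,y,e$ on vertices attaining these maxima. Then (6) gives
$$\sum_{X\in\mathcal F}p(X)>\alpha(\gamma-b(V))+\beta(\gamma-a(V))+c\varepsilon.\tag{7}$$

The sets $Z_j$ are proper, so $\alpha,\beta\ge L$. Let $R=\alpha+\beta-L$. Create barriers numbered $1,\dots,R$, as yet without in-sets or out-sets. The first $\alpha-L$ are in-barriers. The next $L$ are mixed barriers with $Z_1,\dots,Z_L$, in this order. The last $\beta-L$ are out-barriers.

Let $Y$ be an in-set or out-set that is disjoint from exactly $j$ of the sets $Z_1,\dots,Z_L$, and put $r(Y)=\alpha-L+j$. Barriers $1,\dots,r(Y)$ can accept $Y$ as an in-set, and the others can accept it as an out-set. Nested sets have the same value of $r$.

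The *depth* of an in-set is its position in the chain of in-sets containing it, with the largest in position 1 and equal copies ordered arbitrarily. Define the depth of an out-set in the same way among out-sets. Since $Y$ meets $V$, its depth is at most $\alpha-(L-j)=r(Y)$ if it is an in-set. It is at most $\beta-j=R-r(Y)$ if $Y$ is an out-set. In particular $c\le R$.

We place every in-set and out-set in a barrier. We also form $c$ disjoint groups of one or two barriers, so that no hub is used twice in a group and the ungrouped barriers use no hub. In both cases below, the depth bounds ensure that each set goes to a barrier that can accept it. Nested sets of the same kind go to different barriers.

*Case 1. $2c\le R$.*

Place an in-set of depth $t$ in barrier $t$, and an out-set of depth $t$ in barrier $R+1-t$. A hub lying in $i$ in-sets and $o$ out-sets is used by the first $i$ and the last $o$ barriers, where $i+o\le c$. So barriers $c+1,\dots,R-c$ use no hub. For $1\le t\le c$, group barrier $t$ with barrier $R-c+t$. A hub used by both would have $i\ge t$ and $o\ge c+1-t$, which is impossible.

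*Case 2. $2c>R$.*

Place an in-set $Y$ of depth $t$ in barrier $r(Y)+1-t$, and an out-set $Y$ of depth $t$ in barrier $r(Y)+t$. The barriers using a given hub are consecutive, and there are at most $c$ of them. Group the barriers by their numbers modulo $c$. Since $c\le R<2c$, each group has one or two members.

Now $\gamma\ge\Psi$ shows that each group has total value at most $\varepsilon$ plus $\gamma$ times its total order. Each ungrouped barrier has value at most $\gamma$ times its order. The orders sum to $\alpha+\beta$. Adding these inequalities gives
$$\sum_{X\in\mathcal F}p(X)+\alpha\,b(V)+\beta\,a(V)\le(\alpha+\beta)\gamma+c\varepsilon,$$
contradicting (7). □

**Theorem 5.2** *Every instance of the periodic augmentation problem has $OPT^*=\Psi$ and $OPT=\lceil\Psi\rceil$.*

**Proof:** Lemmas 2.1 and 5.1 give $OPT^*\ge\Psi$. Lemmas 5.1 and 4.2, with $\ell_i=0$ and $m_i=\gamma=\lceil\Psi\rceil$, give an augmentation of size $\lceil\Psi\rceil$. So $OPT=\lceil\Psi\rceil$.

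Now multiply $k$, the demands and the weights of $D$ by 60. This multiplies $\Psi$ by 60 and makes it an integer. Dividing an optimum augmentation of the new instance by 60 shows $OPT^*\le\Psi$. □

## 6 Related results

In this section the demands are the least ones.

### 6.1 Comparison with the unrestricted and bipartite problems

Let $\mu$ be the fewest edges, admissible or not, that make $D$ $k$-edge-connected.

**Corollary 6.1** *We have $OPT\le2\mu$. If every vertex of $D$ has in-degree and out-degree at least $k$, then $OPT=\mu$.*

**Proof:** Pairwise disjoint nonempty sets $X\subsetneq V$ satisfy $\sum(k-\rho_D(X))\le\mu$, and likewise for $\delta_D$. Hence $a(V),b(V)\le\mu$ and $\Gamma\le2\mu$. Since $G$ contains $D$, every barrier has $\Delta\le\mu\operatorname{ord}(\mathcal B)$. So the quantities (b) and (c) are at most $2\mu$.

Let $X$ have type 4. The edges of $G$ at $s_i$ that enter $X$ have weight $g_i-a(V_i\cap X)$ if $s_i\in X$, and $g_i-b(V_{i+1}-X)$ otherwise. Thus
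$$\Gamma+p(X)\le\bigl(k-\rho_D(X\cap V)+b(\bar X)\bigr)+a(X)\le2\mu .$$
This proves $\Psi\le2\mu$. When $a=b=0$ the same estimates give $\Psi\le\mu$. □

The path in Section 1 shows that the factor 2 is best possible for every $q$.

For a $(k-1)$-edge-connected bipartite digraph, the lower bound of [8] equals $\Phi=\max\{\mu,\Gamma\}$. This expression is a lower bound for every $q$, but it can be far from the optimum.

To see this, let $k=1$ and $q=2r\ge4$. Take disjoint paths $P_0,\dots,P_{q-1}$, where $P_i$ has $q$ vertices and runs from $V_{i+1}$ around to $V_i$. For $0\le i<r$, add the admissible edge from the first vertex of $P_i$ to $P_{i+r}$. The digraph is acyclic with $q$ sources and $q$ sinks, so $\mu=q$ by [5]. Also $\Gamma=q$, and hence $\Phi=q$.

The sets $P_i\cup\{s_i\}$ with $i<r$ form an in-barrier of value $3r$. Those with $i\ge r$ form an out-barrier of value $3r$. The two barriers use different hubs, so (c) gives $OPT\ge8r/3=\Phi+q/3$.

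### 6.2 Two harder problems

We have assumed that $D$ respects the layers and that the layers are given. If $D$ is weakly connected the second assumption is harmless, since $q$ determines the layers up to rotation. In general neither can be dropped.

**Theorem 6.2** *The following problems are NP-hard for $k=1$, with $q$ part of the input.*

*(i) Find $OPT$ when the layers are given but $D$ may have inadmissible edges.*

*(ii) Given a possibly disconnected digraph $D$, minimize $OPT$ over all arrangements of $D$ in $q$ layers.*

**Proof:** We reduce from two problems shown NP-complete in [10].

(i) Let $K$ be a strongly connected loopless digraph on $n\ge2$ vertices. Take a closed walk $v_0,\dots,v_{q-1},v_0$ of polynomial length that traverses every edge of $K$. Let $V_i=\{i\}$. For each vertex $v$ of $K$ that occurs more than once, let $D$ join the indices $i$ with $v_i=v$ in a directed cycle.

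Contracting these cycles turns the admissible pairs into the edges of $K$, possibly repeated. So $n$ admissible edges can make $D$ strongly connected exactly when $K$ is Hamiltonian.

(ii) An instance of 3-Partition consists of integers $\ell_1,\dots,\ell_{3m}$, written in unary, with sum $mL$ and $L/4<\ell_i<L/2$. The question is whether they can be divided into $m$ groups of sum $L$.

Put $q=L+3$. Let $D$ consist of disjoint paths with $\ell_1,\dots,\ell_{3m}$ vertices, plus a star whose center has edges from $m$ sources and to $m$ sinks. We may assume the star has its sinks in $V_0$, so its sources are in $V_{L+1}$.

An augmentation of size $4m$ must match the $4m$ sinks of $D$ to its $4m$ sources. By strong connectivity it strings all the paths into $m$ chains, each leading from a sink of the star to a source of the star. The number of inner vertices of a chain is congruent to $L$ modulo $q$, and hence is at least $L$. The total is $mL$, so every chain has exactly $L$ inner vertices.

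Conversely, a solution of 3-Partition gives such chains, and these determine the layers. Thus size $4m$ is achievable exactly when the instance has a solution. □

## 7 Algorithm

We use the following result [11]. Suppose a polyhedron in the nonnegative orthant is defined by inequalities of polynomial encoding length and has a polynomial-time separation routine. Then an optimum vertex for a linear objective can be found in polynomial time, if one exists.

This applies to fractional augmentations, where separation is a minimum cut computation. It also applies to $P$. Given $(h,y,z)\ge0$, add to $G$ the paths $\sigma s\tau$ with weights $h(s)$, and the edges given by $y$ and $z$. Each of (1), (2), (3) then states a common lower bound on the in-degrees of all proper sets of one type. This can be checked with $O(|V|^2)$ minimum cut computations.

The algorithm has three steps.

*Step 1.* Compute $OPT^*$ and set $\gamma=\lceil OPT^*\rceil$.

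*Step 2.* Find a vertex of $P$ maximizing $h(S)$. As in Lemma 4.2, it yields an integral feasible plan of size $\gamma$. Record its loads $x_i$.

*Step 3.* Carry out the proof of Lemma 3.3.

Step 3 invokes Lemma 3.2 $2q$ times. To implement one invocation, form $P$ for the current demands. Fix $h(s_i)=x_i-g_i$ for all $i$, and fix $y=z=0$ outside the chosen layer. Lemma 3.2 shows that the resulting polytope is nonempty, and Lemma 4.1 shows that its vertices are integral. Any vertex is the required plan.

It remains to perform the splits. For each relevant pair of edges, split the largest integral amount that preserves feasibility. This amount is found by binary search with minimum cut computations. Splitting never raises an in-degree, so a pair that cannot be split further never becomes splittable again at that vertex. Each pair is therefore examined once, and Lemma 2.4 guarantees that the required edges disappear. Since $q\le|V|$, the whole procedure is polynomial.

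**Theorem 7.1** *The periodic augmentation problem can be solved in time polynomial in $|V|$ and the binary lengths of $k$ and the edge multiplicities, with the number of layers $q$ part of the input.* □
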